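# Mediated probabilities of causation with a categorized mediator

Claude

*Autonomous unpublished manuscript*

## Abstract

The mediated probabilities of causation attribute a negative outcome to a pathway through a binary mediating event. In applications this event usually summarizes a continuous or multivariate mediator. We determine how much indirect causation the best such summary can miss. Let $\alpha$ be the share of exposed cases caused through the underlying mediator, and let $\alpha_K$ be the largest share reported after cutting its risk score at $K$ points. We show that $\alpha\le\alpha_1\{1+\log(1/\alpha_1)\}$, derive the corresponding bound for every $K$, and prove that all of these bounds are sharp. In particular, the worst-case value of $\alpha-\alpha_K$ is the reciprocal of the expected number of uniform random variables needed for their sum to exceed $K$. This equals $1/e$ for two categories and $1/(e^2-e)$ for three. The results need no smoothness and hold in any dimension. Although a search over cut points can also exaggerate indirect causation, we construct an average over cut points that never exaggerates it and still has the optimal worst-case loss.

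**Keywords:** Mediation analysis, probability of causation, dichotomization, sharp bounds, causal inference

## 1 Introduction

The probability of indirect causation measures how likely it is that an exposure brought about an observed harm by way of a particular mechanism. Suppose that a worker develops a disease after handling a solvent, and alleges that the solvent acted by raising the level of a hormone. Rubinstein, Cuellar and Malinsky [1] formalize such claims for a binary mediating event, such as "the hormone level was elevated." They identify the probability of indirect causation as a product of two excess risk ratios.

However, someone must decide what counts as elevated. The mediators that motivate [1], including hormone levels, gene expression and personality ratings, are not naturally binary. When they are dichotomized, harm that operates through changes on one side of the cut point can be credited to the direct pathway. A poor cut point can plainly hide a mechanism. It is less clear whether a mechanism can hide from every cut point at once. If a defendant shows that no definition of the mediating event yields a large probability of indirect causation, what follows about the mediator itself?

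We answer this question exactly, for binary events and for any fixed number of categories. Our first contribution is an upper bound on the true share of indirectly caused cases in terms of the best categorized analysis. It comes from a random choice of cut points whose average never overstates that share. Our second contribution is to show that the bound cannot be improved at any value, even for a scalar mediator with a monotone likelihood ratio and no direct effect. For example, a mediating event for which the formula of [1] exceeds one half is guaranteed to exist when the true share exceeds $(1+\log 2)/2\approx0.847$. No smaller constant has this property.

The work nearest to ours is that of Ou and Nabi [2]. They express the error from discretizing a mediator as a within-bin covariance, and expand it in the bin width under smoothness conditions. Earlier papers interpret effects defined through a coarsened mediator [3] and sign the bias from misclassifying a binary one [4]. These results concern a given coarsening. We optimize over the coarsening and find the exact worst case over distributions, for each number of categories. Other work on causal attribution with mediators [5–7] treats the recorded mediator as the operative one.

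Our question also has relatives outside mediation analysis. Cox [8] and Cochran [9] computed losses from grouping under specified distributions, and logarithmic losses occur when quantizing to preserve mutual information [10]. For one cut point, our extremal curve is the equal-revenue hyperbola of monopoly pricing, which also underlies the $1/e$ regret bound of Bergemann and Schlag [11]. We know of no earlier version of the result for general $K$.

Section 2 reviews the binary setting. Section 3 defines the coarsened estimands and states the bounds. Section 4 gives a confidence bound that allows a search over cut points, and Section 5 discusses limitations. Two supporting results appear in Appendix A, and all proofs are in Appendix B.

## 2 Background

Let $A$ be a binary exposure and let $Y=1$ indicate the negative outcome. We call individuals with $A=Y=1$ *exposed cases*. All statements are conditional on a fixed value of the baseline covariates, which we omit from the notation.

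For a binary mediator $M$, write $Y(a)=Y(a,M(a))$. The probability of indirect causation and the total probability of indirect causation are defined in [1] as

$$
\begin{aligned}
\psi&=P\{Y(1,M(0))=0,\ Y(0)=0\mid Y(1)=1,\ M(1)=1\},\\
\alpha&=P\{Y(1,M(0))=0,\ Y(0)=0\mid Y(1)=1\}.
\end{aligned}
$$

Let $\gamma_a=P(M=1\mid A=a)$, $\mu_{1m}=P(Y=1\mid A=1,M=m)$ and $\mu_1=P(Y=1\mid A=1)$. Under consistency, monotonicity, ignorability, cross-world ignorability and positivity, Theorem 1 and Appendix C of [1] give

$$
\psi=\left(1-\frac{\gamma_0}{\gamma_1}\right)\left(1-\frac{\mu_{10}}{\mu_{11}}\right),
\qquad
\alpha=\left(1-\frac{\gamma_0}{\gamma_1}\right)\left(1-\frac{\mu_{10}}{\mu_{1}}\right).
\tag{1}
$$

Thus $\alpha=\psi\,P(M=1\mid A=1,Y=1)$. The population to which $\psi$ refers changes with the definition of the mediating event, whereas $\alpha$ always refers to all exposed cases. We therefore compare definitions on the scale of $\alpha$, and then draw the consequences for $\psi$.

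## 3 Coarsened probabilities of indirect causation

### 3.1 Identification

Let $W$ be the underlying mediator, taking values in a measurable space with a partial order $\preceq$. It may be a rating, a concentration, or a vector of biomarkers ordered coordinatewise. We take the potential outcomes $Y(a,w)$ to be jointly measurable, and impose the assumptions of [1] on $W$.

**Assumption 1 (Consistency).** $W=W(A)$ and $Y=Y(A,W)$.

**Assumption 2 (Monotonicity).** $W(0)\preceq W(1)$, and $Y(0,w)\le Y(1,w)\le Y(1,w')$ whenever $w\preceq w'$.

**Assumption 3 (Ignorability and cross-world ignorability).** The exposure $A$, the pair $(W(0),W(1))$ and the process $Y(\cdot,\cdot)$ are mutually independent.

**Assumption 4 (Positivity).** $0<P(A=1)<1$, $\mu_1>0$, and $P_0\ll P_1$, where $P_a$ is the law of $W$ given $A=a$.

Define the *risk score*

$$
r(w)=P\{Y(1,w)=1\}/\mu_1 .
$$

From now on, $\alpha$ denotes the total probability of indirect causation with $W$ in place of $M$. The usual mediation formula identifies it.

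**Proposition 1.** *Under Assumptions 1–4, $r(w)$ is a version of $P(Y=1\mid A=1,W=w)/\mu_1$, and*

$$
\alpha=1-\int r\,dP_0 .
$$

### 3.2 Coarsened estimands

Let $Q$ be the law of $W$ among exposed cases, so that $dQ=r\,dP_1$. An analyst who records only the cell of a finite partition $\Pi$ in which $W$ falls, and treats that cell as the mediator, reports

$$
\alpha(\Pi)=1-\sum_{B\in\Pi}\frac{P_0(B)Q(B)}{P_1(B)}
=\sum_{B\in\Pi}\frac{\{P_0(B)-P_1(B)\}\{P_1(B)-Q(B)\}}{P_1(B)}.
\tag{2}
$$

Cells with $P_1(B)=0$ are omitted.

For a single event $B$, let $\psi(B)$ and $\alpha(B)$ be the expressions in (1) with $M=1(W\in B)$. Then $\alpha(B)$ equals (2) for $\Pi=\{B,B^c\}$. We call $B$ *admissible* if $0<\gamma_1<1$, $\gamma_0\le\gamma_1$ and $\mu_{10}\le\mu_{11}$, as the binary model requires. These coarsened quantities are the outputs of an analysis. They need not be counterfactual probabilities, because the assumptions on $W$ need not pass to its summary.

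A *risk partition with $K$ cuts* groups values of $W$ according to which of at most $K+1$ intervals contains $r(W)$. If $W$ is real with its usual order, then $r$ is nondecreasing and these are ordinary categories of $W$. Define

$$
\alpha_K=\sup\{\alpha(\Pi):\ \Pi\text{ is a risk partition with }K\text{ cuts}\}\in[0,1].
$$

By Assumption 2, every event $\{r>v\}$ with $P_1$-probability strictly between zero and one is admissible. Let $\psi_1$ be the supremum of $\psi(B)$ over these events, or zero if there are none.

### 3.3 Sharp bounds

Let $\Sigma_n$ be the sum of $n$ independent uniform variables on $(0,1)$, with $\Sigma_0=0$. For $\rho>0$ and $s\ge0$, put

$$
U_\rho(s)=\sum_{n\ge0}\rho^nP(\Sigma_n\le s)
=\sum_{j=0}^{\lfloor s\rfloor}\frac{\{-\rho(s-j)\}^j}{j!}\,e^{\rho(s-j)}.
\tag{3}
$$

This function is classical in renewal and queueing theory. At $\rho=1$ it is the expected number of uniform variables needed for their sum to exceed $s$. Finally, define

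$$
\Gamma_K(c)=\inf_{\rho>0}\left\{\rho c+\frac1{U_\rho(K)}\right\},\qquad 0\le c\le1 .
$$

Since $U_\rho(1)=e^\rho$, we have $\Gamma_1(c)=c\{1+\log(1/c)\}$, with $\Gamma_1(0)=0$.

**Theorem 1 (Guarantee).** *Suppose Assumptions 1–4 hold, and fix $K\ge1$ and $\rho>0$. There are risk partitions $\Pi_\theta$, $0<\theta<1$, each with $K$ cuts and depending only on the law of $(W,Y)$ among the exposed, such that*

$$
0\ \le\ \alpha-\rho\int_0^1\alpha(\Pi_\theta)\,d\theta\ \le\ \frac1{U_\rho(K)}.
\tag{4}
$$

*Consequently, $\alpha\le\Gamma_K(\alpha_K)$.*

The bound is sharp even under the following additional restriction.

**Assumption 5 (Monotone likelihood ratio).** $W$ is real with its usual order, and $L=dP_0/dP_1$ is nonincreasing.

**Theorem 2 (Sharpness).** *For every $K\ge1$, $c\in(0,1)$ and $\epsilon>0$, there is a model satisfying Assumptions 1–5, with $Y(0,w)=Y(1,w)$ and with $L$ bounded away from zero and infinity, in which*

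$$
\alpha\ge\Gamma_K(c)-\epsilon
\qquad\text{and}\qquad
\alpha(\Pi)\le c
$$

*for every measurable partition $\Pi$ with at most $K+1$ cells. When $K=1$, the model can be chosen so that $\psi(B)\le c$ for every admissible event $B$.*

Theorem 1 uses only risk partitions, while Theorem 2 covers all partitions. Allowing more elaborate definitions of the categories therefore does not improve the worst case.

**Corollary 1.** *Consider the models satisfying Assumptions 1–4.*

*(a) The supremum of $\alpha-\alpha_K$ is $1/U_1(K)$.*

*(b) The inequality $\alpha\le\psi_1\{1+\log(1/\psi_1)\}$ holds and is sharp. In particular, $\alpha>(1+\log2)/2$ implies that $\psi(B)>1/2$ for some admissible event, and this constant cannot be lowered.*

Table 1 evaluates the bounds. The renewal theorem gives $U_1(K)=2K+2/3+o(1)$ [12], so the worst-case loss decreases like $1/(2K)$.

**Table 1.** Worst-case performance of the best categorization.

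| Categories | $U_1(K)$ | Worst-case loss $1/U_1(K)$ | Supremum of $\alpha$ when $\alpha_K\le 1/2$ |
|:-:|:-:|:-:|:-:|
| 2 | $e$ | 0.368 | 0.847 |
| 3 | $e^2-e$ | 0.214 | 0.711 |
| 4 | $e^3-2e^2+e/2$ | 0.150 | 0.649 |
| 5 | $e^4-3e^3+2e^2-e/6$ | 0.115 | 0.615 |

We next consider errors in the opposite direction. The covariance representation in [2] shows that Assumption 5 rules them out.

**Proposition 2.** *Under Assumptions 1–5, $\alpha(\Pi)\le\alpha$ for every finite partition. Hence*

$$
\alpha_K\le\alpha\le\Gamma_K(\alpha_K),
$$

*and both bounds are sharp.*

**Remark 1.** Without Assumption 5, a cut point can suggest a mechanism that does not exist. Let $W\in\{1,2,3\}$, $P_1=(1/2,\eta,1/2-\eta)$, $W(0)=\min\{W(1),2\}$ and $Y(a,w)=1(w\ge2)$. Then $\alpha=0$, but the event $B=\{3\}$ has $\psi(B)=1/(1+2\eta)$, which tends to one as $\eta\to0$.

The average in (4) with $\rho=1$ is protected against this. Under Assumptions 1–4 alone it lies in $[\alpha-1/U_1(K),\ \alpha]$. The models constructed for Corollary 1(a) show that no other average of $(K+1)$-category analyses has a smaller worst-case shortfall.

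### 3.4 Other related quantities

The overall probability of causation does not depend on how the mediator is recorded. Any amount lost from $\alpha$ is therefore added to the total probability of direct causation. In Theorem 2 the true direct probability is zero. With $K=1$ and $c=1/e$, about 74% of exposed cases are caused through the mediator, yet every binary event credits the mediator with at most 37%.

The upper bound in (4) uses neither monotonicity nor a binary outcome, once $\alpha$ is read as the functional in Proposition 1. For any bounded nonnegative outcome, $\alpha\,E\{Y(1)\}$ is the natural indirect effect $E\{Y(1,W(1))-Y(1,W(0))\}$. Some categorization with $K$ cuts therefore understates that effect by at most $E\{Y(1)\}/U_1(K)$.

Finally, (2) is symmetric in $P_0$ and $Q$. If $L$ is bounded, the same proof gives the upper bound in (4) with partitions that cut $L(W)$ in place of $r(W)$. Those partitions can be constructed without outcome data.

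### 3.5 Graphical intuition

For a real mediator, let $F_0,F_1,G$ be the distribution functions of $P_0,P_1,Q$. For the event $W>t$, the two factors of $\alpha$ in (1) are

$$
p=1-\frac{1-F_0(t)}{1-F_1(t)},\qquad q=1-\frac{G(t)}{F_1(t)}.
$$

Under Assumption 5, the point $(p,q)$ traces a decreasing curve in the unit square as $t$ increases. A binary analysis reports $pq$, the area of one rectangle under the curve. In our least favorable models, $\alpha$ approaches the whole area under the curve, while $K$ cuts capture at most a staircase of $K$ rectangles.

For $K=1$, the worst curve is the hyperbola $pq=c$. Its rectangles all have area $c$, and the part of the unit square below it has area $c\{1+\log(1/c)\}$. For general $K$, the worst curves are

$$
\left(\frac{U_\rho(s)}{U_\rho(K)},\ \frac{U_\rho(K-s)}{U_\rho(K)}\right),\qquad0\le s\le K .
$$

On such a curve, every staircase with corners one unit apart in $s$ is optimal.

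Regular examples lose much less. If $P_1$ is uniform on $(0,1)$, $L(w)=2(1-w)$ and $r(w)=2w$, then $\alpha=1/3$ and $\alpha_1=1/4$.

## 4 Estimation

Under Assumption 5, the analyst may search over cut points provided that sampling error is controlled simultaneously. Consider an i.i.d. sample from one covariate stratum. Let $\hat F_0,\hat F_1,\hat G$ be the empirical distribution functions of $W$ among the $n_0$ unexposed individuals, the $n_1$ exposed individuals and the $n_2$ exposed cases. For $\eta\in(0,1)$, put $e_i=\{\log(6/\eta)/(2n_i)\}^{1/2}$ and

$$
\underline\alpha=\sup_t\frac{\{\hat F_0(t)-\hat F_1(t)-e_0-e_1\}_+\ \{\hat F_1(t)-\hat G(t)-e_1-e_2\}_+}{\hat F_1(t)\{1-\hat F_1(t)\}+e_1}.
$$

Set $\underline\alpha=0$ if any group is empty.

**Proposition 3.** *Under Assumptions 1–5, $P(\underline\alpha\le\alpha)\ge1-\eta$ at every sample size. As the sample size grows, almost surely*

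$$
\liminf\underline\alpha\ \ge\ \alpha_1\ \ge\ \alpha-1/e .
$$

The confidence bound is a routine use of uniform bands, and needs no estimate of a regression function or density ratio. Theorem 1 supplies the limit on how conservative it can remain in large samples.

## 5 Conclusion

We have found the exact worst-case cost of describing a general mediator by a binary event, or by any fixed number of categories, when attributing harm to an indirect pathway. If every mediating event gives a small probability of indirect causation, then the true share is also small, up to a logarithmic factor. At the usual legal standard of one half, however, the gap can be large: every event can fall short when 84% of exposed cases were caused through the mediator.

Our results have several limitations. They retain cross-world ignorability for the underlying mediator. They concern the share of exposed cases, and do not identify the probability of indirect causation for a person with a particular value of $W$. The least favorable models also need either the likelihood ratio or the risk score to take very large values. Sharp bounds under prescribed limits on both would be useful, as would bounds for cut points that must be shared across covariate strata.

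## Appendix A. Additional theoretic results

Fix $K\ge1$ and $\rho>0$, and write $U=U_\rho$ and $\kappa=1/U(K)$. Set $U(s)=0$ for $s<0$. The first series in (3) converges because $P(\Sigma_n\le s)\le s^n/n!$. Conditioning on one summand gives

$$
U(s)=1+\rho\int_{(s-1)_+}^sU(y)\,dy,\qquad s\ge0 .
\tag{5}
$$

Thus $U(0)=1$ and $U'(s)=\rho\{U(s)-U(s-1)\}$ for $s>0$, $s\ne1$. Solving this equation on successive unit intervals gives the finite sum in (3).

The first lemma shows that a bounded nonnegative variable can be randomly rounded to $K+1$ conditional means so that the average is an affine function of a capped version of the variable.

**Lemma 1 (Random rounding).** *Let $0\le V\le b<\infty$ and $EV=1$. There are a number $v_0$ with $E(V-v_0)_+=\kappa$, and partitions of $\mathbb R$ into at most $K+1$ intervals, indexed by $\theta\in(0,1)$, with the following property. If $V_\theta$ is the conditional mean of $V$ given its cell, then almost surely*

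$$
\int_0^1V_\theta\,d\theta=1+\frac{\min(V,v_0)-1+\kappa}{\rho}.
\tag{6}
$$

For the second lemma, let $p$ be the distribution function on $[0,K]$ given by $p(s)=\kappa U(s)$. It has an atom of size $\kappa$ at zero. Let $S$ and $K-T$ be independent with this distribution, and write $q(s)=P(T\ge s)=p(K-s)$.

**Lemma 2 (Optimal staircases).** *Put $c_\rho=\int_0^Kq(s)\{p(s)-p(s-1)\}\,ds$. Then*

$$
\max_{s_1,\dots,s_K}P(S\le s_j\le T\text{ for some }j)=c_\rho,
\qquad
P(S\le T)=\rho c_\rho+\kappa .
$$

*Every $c\in(0,1)$ equals $c_\rho$ for some $\rho>0$.*

## Appendix B. Proofs

### B.1 Identification

**Proof of Proposition 1.** By Assumptions 1 and 3, $\mu_1r(w)$ is a version of the stated regression, $W(a)$ has law $P_a$, and

$$
E\{Y(1,W(a))\}=\mu_1\int r\,dP_a .
$$

Assumption 4 makes both integrals independent of the version. Assumption 2 gives $Y(0,W(0))\le Y(1,W(0))\le Y(1,W(1))$. Therefore

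$$
\alpha=\frac{E\{Y(1,W(1))\}-E\{Y(1,W(0))\}}{\mu_1}=1-\int r\,dP_0 .\qquad\square
$$

### B.2 The guarantee

**Proof of Lemma 1.** We obtain the cut points from a fixed-point equation, and then use (5) to show that they sweep through all values of $V$ below the cap.

*Step 1: cell means.* Let $\pi(z)=\min\{\max(z,0),b\}$. For $-\infty\le z\le z'\le\infty$, define

$$
C(z,z')=\begin{cases}E(V\mid z<V\le z'),&\text{if }P(z<V\le z')>0,\\ \pi(z),&\text{otherwise.}\end{cases}
$$

Then $\pi(z)\le C(z,z')\le\pi(z')$. We claim that $C(z,z')\le C(y,y')$ whenever $z\le y$ and $z'\le y'$.

- If both cells have positive probability, passing from $(z,z']$ to $(z,y']$ adds only larger values. Passing on to $(y,y']$ removes only smaller values. Neither operation lowers the mean.
- If the first cell is null, then $C(z,z')=\pi(z)\le\pi(y)\le C(y,y')$.
- If only the second is null, then $V\le y$ almost surely on the first cell. Hence $C(z,z')\le\pi(y)=C(y,y')$.

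*Step 2: a fixed point.* The nonincreasing functions $v:[0,K]\to[-\rho,1+\rho b]$ form a complete lattice under the pointwise order. Extend each by $v(s)=+\infty$ for $s<0$ and $v(s)=-\infty$ for $s>K$. Define

$$
m(s)=C\{v(s),v(s-1)\},\qquad 0\le s\le K+1,
$$

$$
(\mathcal Tv)(s)=1-\kappa+\rho\left\{\int_s^{s+1}m(y)\,dy-1\right\},\qquad 0\le s\le K .
$$

By Step 1, $m$ takes values in $[0,b]$, is nonincreasing in $s$, and is nondecreasing in $v$. So $\mathcal T$ maps the lattice to itself and preserves order. Tarski's theorem [13] states that an order-preserving self-map of a complete lattice has a fixed point. Fix such a point $v$. It is Lipschitz on $[0,K]$, and

$$
-v'(s)=\rho\{m(s)-m(s+1)\}\quad\text{for almost every }s.
\tag{7}
$$

*Step 3: the average rounding.* Let $I_s=(v(s),v(s-1)]\cap\mathbb R$. For each $\theta\in(0,1)$, the intervals $I_\theta,I_{\theta+1},\dots,I_{\theta+K}$ partition $\mathbb R$. A jointly measurable version of the conditional mean is

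$$
V_\theta=\sum_{j=0}^Km(\theta+j)\,1(V\in I_{\theta+j}).
$$

Put $Z=\inf\{s:v(s)<V\}\in[0,K]$. Apart from endpoints, $V\in I_s$ exactly when $Z<s<Z+1$. By continuity of $v$ on $[0,K]$,

$$
v(Z)=V-\{V-v(0)\}_++\{v(K)-V\}_+ .
$$

The fixed-point equation now gives

$$
\int_0^1V_\theta\,d\theta=\int_Z^{Z+1}m(s)\,ds=1+\frac{v(Z)-1+\kappa}{\rho}.
\tag{8}
$$

Each $V_\theta$ has mean one. Taking expectations in (8) shows that $E\,v(Z)=1-\kappa$, or equivalently

$$
E\{V-v(0)\}_+=\kappa+E\{v(K)-V\}_+ .
\tag{9}
$$

*Step 4: the last term in (9) is zero.* Suppose it is positive. Then $v(s)\ge v(K)>0$ on $[0,K]$. For $s\in[0,K]$, define

$$
H(s)=E\{V-v(s)\}_+,\qquad D(s)=E\big[\{V-m(s+1)\}\,1\{V>v(s)\}\big],
$$

and set $D(s)=0$ for $s<0$. Equation (9) gives $H(0)>\kappa$. Since $m(s+1)\le\pi(v(s))\le v(s)$, we also have $D\ge H$ on $[0,K]$.

The variable $V-m(s)$ integrates to zero over $\{V\in I_s\}$. Hence

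$$
E\big[\{V-m(s)\}\,1\{V>v(s)\}\big]=D(s-1),
$$

and so

$$
D(s)-D(s-1)=P\{V>v(s)\}\,\{m(s)-m(s+1)\}.
\tag{10}
$$

It follows that

$$
\begin{aligned}
H(s)-H(0)&=\int_{v(s)}^{v(0)}P(V>z)\,dz\\
&=\rho\int_0^s\{D(y)-D(y-1)\}\,dy\\
&=\rho\int_{(s-1)_+}^sD(y)\,dy\ \ge\ \rho\int_{(s-1)_+}^sH(y)\,dy .
\end{aligned}
$$

The second equality uses the monotone Lipschitz substitution $z=v(y)$, together with (7) and (10).

Iterating this inequality and using $H\ge0$ gives $H(s)\ge H(0)\sum_{n=0}^N\rho^nP(\Sigma_n\le s)$ for every $N$. Therefore $H(K)\ge H(0)U(K)>1$. But $v(K)>0$ implies $H(K)\le EV=1$, a contradiction.

Thus $V\ge v(K)$ almost surely, and $v(Z)=\min\{V,v(0)\}$. Equations (8) and (9) prove the lemma with $v_0=v(0)$. $\square$

**Proof of Theorem 1.** Apply Lemma 1 to $V=r(W)$ under $P_1$, which has mean one and is bounded by $1/\mu_1$. Let $\Pi_\theta$ be the resulting risk partitions. On each cell $B$ with $P_1(B)>0$, we have $V_\theta=Q(B)/P_1(B)$. Since $P_0\ll P_1$, it follows that $\alpha(\Pi_\theta)=1-\int V_\theta\,dP_0$ and that (6) holds $P_0$-almost surely. Integrating (6) against $P_0$ gives

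$$
\rho\int_0^1\alpha(\Pi_\theta)\,d\theta
=1-\kappa-\int\min(r,v_0)\,dP_0
=\alpha-\kappa+\int(r-v_0)_+\,dP_0 .
$$

The last integral is nonnegative, which proves the upper bound in (4). Assumption 2 gives $r(W(0))\le r(W(1))$, so this integral is at most $\int(r-v_0)_+\,dP_1=\kappa$. This proves the lower bound.

Finally, $\alpha(\Pi_\theta)\le\alpha_K$, so $\alpha\le\rho\alpha_K+1/U_\rho(K)$ for every $\rho>0$. $\square$

### B.3 Sharpness

**Proof of Lemma 2.** At noninteger $s\in(0,K)$, equation (5) gives

$$
p'(s)=\rho\{p(s)-p(s-1)\},\qquad q'(s)=-\rho\{q(s)-q(s+1)\}.
\tag{11}
$$

For $s\in[0,K]$, define

$$
\ell(s)=E\big[\{q(s)-q(S+1)\}\,1(s-1<S\le s)\big].
$$

The factor $q(s)-q(S+1)$ is nonnegative when $S>s-1$ and nonpositive otherwise. Consequently,

$$
\ell(s)=\kappa\{q(s)-q(1)\}_++\int_0^s\{q(s)-q(y+1)\}_+\,p'(y)\,dy ,
$$

which is Lipschitz on $[0,K]$. Differentiating the definition at noninteger $s$ and using (11),

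$$
\ell'(s)=q'(s)\{p(s)-p(s-1)\}+p'(s)\{q(s)-q(s+1)\}=0 .
$$

So $\ell$ is a constant.

Points outside $[0,K]$ never lie between $S$ and $T$. We may therefore take $0\le s_1\le\dots\le s_K\le K$, and set $s_0=-\infty$. Splitting according to the first point that is at least $S$,

$$
\begin{aligned}
P(S\le s_j\le T\text{ for some }j)
&=\sum_{j=1}^Kq(s_j)\{p(s_j)-p(s_{j-1})\}\\
&=\sum_{j=1}^KE\big[\{q(s_j)-q(S+1)\}1(s_{j-1}<S\le s_j)\big]\\
&\qquad+E\big[q(S+1)1(S\le s_K)\big]\\
&\le K\ell+E\,q(S+1).
\end{aligned}
$$

The inequality uses the signs of $q(s_j)-q(S+1)$ noted above.

Equality holds when $s_j=\theta+j-1$ for any $\theta\in(0,1)$, because $S\ge0$ and $q(S+1)=0$ for $S>K-1$. Averaging the first line over these choices of $\theta$ shows that the maximum is $c_\rho$. By (11),

$$
P(S\le T)=E\,q(S)=\kappa+\int_0^Kq(s)p'(s)\,ds=\kappa+\rho c_\rho .
$$

Dominated convergence shows that $c_\rho$ is continuous in $\rho$. As $\rho\to0$, both $p$ and $q$ tend to one on $[0,K]$, so $c_\rho\to1$. The last display gives $c_\rho\le1/\rho$, so $c_\rho\to0$ as $\rho\to\infty$. The final claim follows from the intermediate value theorem. $\square$

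**Proof of Theorem 2.** We show that for every $\rho>0$ and $\epsilon>0$ there is a model of the stated kind with

$$
\alpha\ge\rho c_\rho+\kappa-\epsilon,\qquad \alpha(\Pi)\le c_\rho\ \text{ for all }\Pi\text{ with at most }K+1\text{ cells}.
\tag{12}
$$

This suffices, because Lemma 2 lets us choose $\rho$ with $c_\rho=c$, and $\rho c+\kappa\ge\Gamma_K(c)$. In Steps 1–4 we treat $\alpha$ and $\alpha(\Pi)$ as functionals of $(P_0,P_1,Q)$.

*Step 1: the three laws.* Let $P_1$ be uniform on $(0,1)$. For $R>0$, put $\sigma(s)=\operatorname{expit}\{R(s-K-1)\}$. With $S,T$ as in Lemma 2, let $P_0$ and $Q$ have densities

$$
L(w)=E\left[\frac{1\{w<\sigma(S)\}}{\sigma(S)}\right],\qquad
r(w)=E\left[\frac{1\{w>\sigma(T)\}}{1-\sigma(T)}\right].
$$

The density $L$ is bounded and nonincreasing. The density $r$ is nondecreasing and at most $1+e^{-R}$. For real $s,y$, direct calculation gives

$$
1-\frac{\{\sigma(s)-\sigma(y)\}_+}{\sigma(s)\{1-\sigma(y)\}}=\min\{1,e^{R(y-s)}\}.
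\tag{13}
$$

Therefore

$$
\alpha=1-\int_0^1L(w)r(w)\,dw=E\min\{1,e^{R(T-S)}\}\ge P(S\le T)=\rho c_\rho+\kappa .
$$

*Step 2: reduction to intervals.* Let $B_1,\dots,B_n$ be the non-null cells of a partition, ordered so that $l_j=P_0(B_j)/P_1(B_j)$ is nonincreasing. Let $J_1,\dots,J_n$ be consecutive intervals with $P_1(J_j)=P_1(B_j)$. Then $r_j=Q(J_j)/P_1(J_j)$ is nondecreasing. Monotonicity of the two densities gives, for every $k$,

$$
\sum_{j\le k}Q(B_j)\ge\sum_{j\le k}Q(J_j),\qquad
\sum_{j\le k}P_0(B_j)\le\sum_{j\le k}P_0(J_j),
$$

with equality at $k=n$. Summing by parts twice,

$$
\sum_jl_jQ(B_j)\ \ge\ \sum_jl_jQ(J_j)\ =\ \sum_jr_jP_0(B_j)\ \ge\ \sum_jr_jP_0(J_j).
$$

By (2), replacing the $B_j$ with the $J_j$ does not decrease $\alpha(\Pi)$.

*Step 3: a staircase bound.* Consider cuts $t_j=\sigma(s_j)$, where $s_1<\dots<s_k$ and $k\le K$. Let $\xi,\xi'$ be independent standard exponential variables, independent of $(S,T)$. By (13),

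$$
\begin{aligned}
p_j&:=1-\frac{1-F_0(t_j)}{1-t_j}=E\min\{1,e^{R(s_j-S)}\}=P(S-\xi/R\le s_j),\\
q_j&:=1-\frac{G(t_j)}{t_j}=E\min\{1,e^{R(T-s_j)}\}=P(T+\xi'/R\ge s_j).
\end{aligned}
$$

Set $(t_0,p_0,q_0)=(0,0,1)$ and $(t_{k+1},p_{k+1},q_{k+1})=(1,1,0)$. Write $\Delta_j$ for the increment from index $j-1$ to index $j$.

Since $F_0(t_j)-t_j=(1-t_j)p_j$ and $t_j-G(t_j)=t_jq_j$, the $j$th term of the last sum in (2) is

$$
\frac{\Delta_j\{(1-t)p\}\ \Delta_j(tq)}{\Delta_jt}
=q_j\,\Delta_jp+\frac{t_{j-1}(1-t_j)}{\Delta_jt}\,\Delta_jp\,\Delta_jq-\Delta_j(tpq).
$$

To verify this identity, expand the left side using

$$
\Delta_j\{(1-t)p\}=(1-t_j)\Delta_jp-p_{j-1}\Delta_jt,\qquad \Delta_j(tq)=t_{j-1}\Delta_jq+q_j\Delta_jt .
$$

In the identity, the middle term on the right is nonpositive, and the last term sums to zero over $j=1,\dots,k+1$. Hence

$$
\alpha(\Pi)\le\sum_{j=1}^kq_j\,\Delta_jp
=P(S-\xi/R\le s_j\le T+\xi'/R\text{ for some }j).
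\tag{14}
$$

*Step 4: the limit.* Take any sequence $R\to\infty$ and any corresponding sequence of cuts. If there are fewer than $K$ points, add arbitrary ones; this can only increase the probability in (14). Along a subsequence, the points converge in $[-\infty,\infty]^K$ to some $(s_1^*,\dots,s_K^*)$. The upper limit of the indicators of the events in (14) is at most

$$
1(S\le s_j^*\le T\text{ for some }j).
$$

The reverse Fatou lemma, Lemma 2 and Step 2 therefore give

$$
\limsup_{R\to\infty}\ \sup_\Pi\alpha(\Pi)\le c_\rho ,
$$

where the supremum is over all partitions with at most $K+1$ cells.

*Step 5: the causal model.* For $\lambda\in(0,1)$, replace $L$ by $1-\lambda+\lambda L$ and $r$ by $1-\lambda+\lambda r$. By (2) and the identity $\alpha=\int(L-1)(1-r)\,dP_1$, this multiplies $\alpha$ and every $\alpha(\Pi)$ by $\lambda^2$. Choose $\lambda$ with $1-\lambda^2\le\epsilon$, and then choose $R$ so large that the new laws satisfy

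$$
\sup_\Pi\alpha(\Pi)+e^{-R}\le c_\rho .
$$

This gives (12), with $L$ bounded away from zero and infinity.

Let $Z_1,Z_2$ be uniform on $(0,1)$ and let $A$ be a fair coin, all independent. Using the new laws, define

$$
W(1)=Z_1,\qquad W(0)=F_0^{-1}(Z_1),\qquad Y(0,w)=Y(1,w)=1\{Z_2\le r(w)/3\}.
$$

The function $F_0$ is concave, so $F_0(t)\ge t$ and $W(0)\le W(1)$. Since $r$ is nondecreasing and at most two, this model satisfies Assumptions 1–5 and has the required laws.

Finally, an admissible event has $\mu_{10}\le\mu_1\le\mu_{11}\le(1+e^{-R})\mu_1$. By (1),

$$
\psi(B)-\alpha(B)=\left(1-\frac{\gamma_0}{\gamma_1}\right)\frac{\mu_{10}}{\mu_1}\left(1-\frac{\mu_1}{\mu_{11}}\right)\le e^{-R}.
$$

Thus $\psi(B)\le c_\rho$, which completes the proof. $\square$

**Remark 2.** Taking $\sigma(s)=\operatorname{expit}\{R(s+1)\}$ leaves (13) unchanged and gives $L\le1+e^{-R}$. The risk score is still bounded for each $R$, and we can divide it by $2\sup r$ in the definition of $Y$. So (12) also holds in models with a rare outcome and with $\sup L$ arbitrarily close to one. The worst case for $\alpha_K$ does not require large density ratios between the two exposure groups.

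**Proof of Corollary 1.** For (a), Theorem 1 with $\rho=1$ gives the upper bound, and (12) with $\rho=1$ gives the matching lower bound.

For (b), admissible events satisfy $\alpha(B)\le\psi(B)\le1$, so $\alpha_1\le\psi_1\le1$. Since $\Gamma_1$ is nondecreasing, Theorem 1 gives $\alpha\le\Gamma_1(\psi_1)$. Sharpness follows from the last assertion of Theorem 2. The stated constant is $\Gamma_1(1/2)$. $\square$

**Proof of Proposition 2.** By Proposition 1 and (2),

$$
\alpha-\alpha(\Pi)=-\sum_{B\in\Pi}P_1(B)\operatorname{Cov}_{P_1}\{L(W),r(W)\mid W\in B\}.
$$

This is the within-bin covariance representation of [2]. Each covariance is nonpositive, because $L$ is nonincreasing and $r$ is nondecreasing. The upper bound and its sharpness are Theorems 1 and 2.

For the lower bound, take a binary $W$ with $Y(a,w)=w$, $\gamma_1=1/2$ and $\gamma_0=(1-c)/2$. Then $\alpha=\alpha_K=c$ for any $c\in[0,1]$. $\square$

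### B.4 Estimation

**Proof of Proposition 3.** For $0<F_1(t)<1$, equation (2) and Proposition 2 give

$$
\alpha\big((t,\infty)\big)=\frac{\{F_0(t)-F_1(t)\}\{F_1(t)-G(t)\}}{F_1(t)\{1-F_1(t)\}}\le\alpha .
\tag{15}
$$

Both factors in the numerator are nonnegative by Assumption 2.

The Dvoretzky–Kiefer–Wolfowitz inequality [14] states that an empirical distribution function based on $n$ i.i.d. observations has uniform error above $z$ with probability at most $2e^{-2nz^2}$. Apply it to each of the three groups, conditionally on membership in that group. By a union bound, with probability at least $1-\eta$, every nonempty group has uniform error at most its $e_i$.

On this event, each ratio defining $\underline\alpha$ is at most the ratio in (15), because $z(1-z)$ is 1-Lipschitz on $[0,1]$. If $F_1(t)\in\{0,1\}$, its numerator is zero. This proves coverage.

For each fixed $t$ with $0<F_1(t)<1$, the empirical ratio converges almost surely to the ratio in (15). Every nontrivial event $\{r>v\}$ has the form $(t,\infty)$ or $[t,\infty)$. The value of $\alpha(B)$ for the latter is the limit of its values for $(t',\infty)$ as $t'\uparrow t$. Hence $\liminf\underline\alpha\ge\alpha_1$ almost surely, and Corollary 1(a) gives $\alpha_1\ge\alpha-1/e$. $\square$
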